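# A Spectral Law for Sparsity and Quantization: From Uncorrelated Inputs to Every Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order pruning deletes weights and adjusts the survivors to compensate. How much error remains, and whether the adjusted weights can still be quantized, depends on the correlations among the inputs. We prove that these correlations never cost more than a universal constant. For Gaussian weights, every Hessian and every $k$, a polynomial-time algorithm keeps $k$ weights in the given basis with error at most a constant times that of magnitude pruning in the Hessian's eigenbasis. This determines the worst-case pruning error for every spectrum and every sparsity level. A simpler variant is within a factor 4 of the best rank-$k$ projection, whereas masks chosen from the Hessian alone can lose a factor $k+1$. It also increases the second moment of the weights by at most a factor 4. As a consequence, the error bounds for sparsity and quantization add, up to a universal constant, when sparsity comes first. We show that this additivity fails for the reverse order and for 2:4 sparsity, and that sharing one mask among $d\ge3$ rows costs a factor $\Theta(k^{1-2/d})$.

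## 1 Introduction

Large models are routinely both pruned and quantized. Widely used one-shot methods, such as SparseGPT (Frantar & Alistarh, 2023) and GPTQ (Frantar et al., 2022), are second-order methods. They use the second moment of a layer's inputs, called its Hessian, to offset each error with changes to other weights.

Harma et al. (2025) asked whether sparsity and quantization are *orthogonal*, in the sense that the combined error is at most the sum of the separate errors. For magnitude pruning and max-scaled quantization, they proved this inequality at the tensor level when sparsity comes first (S→Q). They refuted it for the reverse order (Q→S) and at the dot-product level, and they left the analysis of second-order methods open.

The second-order case has two obstacles. **First**, their argument uses the fact that pruning preserves the largest weight of each block. Compensation solves a linear system that may be arbitrarily ill-conditioned, so the surviving weights and their quantization error can grow without bound. **Second**, the error of sparsity alone is poorly understood. It has a simple form for uncorrelated inputs, but in general it is the value of an NP-hard subset selection problem (Natarajan, 1995).

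We resolve both for unstructured sparsity and Gaussian weights, with no assumption on the Hessian. Our contributions are as follows.

- **A spectral law for sparsity.** Among all Hessians with a given spectrum, the diagonal one is the hardest to prune, up to a universal constant (Theorem 3.3). A polynomial-time algorithm attains the bound without a change of basis or any extra nonzeros.
- **Orthogonality up to a constant.** Compensation can be carried out with bounded growth of the weights (Theorem 3.4). The error bounds of sparsity and quantization then add, both for max-scaled formats (Theorem 3.6) and for second-order quantization measured against Shannon's limit (Theorem 3.7).
- **The role of order and structure.** No such guarantee holds for Q→S or for 2:4 sparsity. We also determine the cost of sharing a mask among three or more rows (Section 4).

## 2 Related work

**Quantization.** For Gaussian weights, the optimal tradeoff between bits and error is given by reverse waterfilling on the Hessian spectrum (Cover & Thomas, 2006). Lifar et al. (2026) approach it by running GPTQ with steps inversely proportional to the Cholesky pivots. We use the same weight model, and the quantizer in Theorem 3.7 uses their choice of steps.

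**Sparsity.** Choosing a mask without seeing the weights is column subset selection. The best $k$ columns are within a factor $k+1$ of the best rank-$k$ error, and this is tight (Deshpande et al., 2006). Smaller factors require extra columns (Guruswami & Sinop, 2012), spectral assumptions (Dereziński et al., 2020), or a change of basis (Tang et al., 2026).

The closest algorithm to ours is adaptive randomized pivoting (Cortinovis & Kressner, 2024), which builds on work of Osinsky and attains the factor $k+1$. Averaged over the weights, our selection rule has the same law as theirs, and we use their one-step growth estimate. The new ingredient is a coupling of that law with the weights, which removes the factor $k+1$. Sampling columns according to their correlation with a residual also appears in Elad & Yavneh (2009). Our resolvent potential is in the spirit of Batson et al. (2012).

Mallat & Zeitouni (2011) conjectured that the eigenbasis is the best *orthonormal* basis for $k$-term approximation of a Gaussian vector. Litvak & Tikhomirov (2018) proved this up to a constant; see also Gao et al. (2026). Our main theorem goes in the other direction. It shows that a Gaussian sum $\sum_i w_ix_i$ is approximated by $k$ of its own vectors $x_i$, however coherent, as well as it is in the eigenbasis, up to a constant.

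**Combining sparsity and quantization.** Besides Harma et al. (2025), Kim et al. (2026) study the order of compression under structural assumptions on the two methods. Zhang & Saab (2024) bound the error of a joint stochastic scheme for arbitrary bounded weights. Their bounds scale with the largest column norm of the data and do not vanish for low-rank Hessians.

## 3 Orthogonality of second-order sparsity and quantization

We consider one row $w\sim\mathcal N(0,I_n)$ of a weight matrix and an independent activation vector $x$. The Hessian $H=\mathbb E\,xx^\top$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. Replacing $w$ by $v$ causes the mean squared dot-product error $\|w-v\|_H^2=(w-v)^\top H(w-v)$.

Throughout, $1\le k<n$, and a vector is $k$-sparse if it has at most $k$ nonzeros. Running times are measured in real arithmetic with exact eigendecompositions.

**Definition 3.1 (Pruning error and spectral benchmarks).** We define
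$$
\mathrm{Err}_k(H)=\mathbb E\min_{v\ k\text{-sparse}}\|w-v\|_H^2,\qquad
M_k(H)=\mathbb E\min_{|J|=n-k}\sum_{i\in J}\lambda_iw_i^2,\qquad
T_k(H)=\sum_{i>k}\lambda_i .
$$

Here $M_k(H)=\mathrm{Err}_k(\operatorname{diag}\lambda)$ is the error of pruning by the magnitudes $\sqrt{\lambda_i}\,|w_i|$ in the eigenbasis, and $T_k$ is the error of the best rank-$k$ projection. Always $M_k\le T_k$.

**Definition 3.2 (Randomized pursuit).** The algorithm maintains a support $S$, initially empty, and a subspace $F$, initially $\mathbb R^n$. Let $P$ be the orthogonal projector onto $F$. There are two moves.

- **Keep.** Draw an index $i$ with probability $(Pw)_i^2/\|Pw\|^2$. Add $i$ to $S$ and replace $F$ by $F\cap e_i^\perp$.
- **Drop.** Choose a unit vector $q\in F$ and replace $F$ by $F\cap q^\perp$.

A *schedule* makes $k$ keeps and $n-k$ drops. It chooses each move, and each dropped vector, using only $H$ and the indices drawn so far. The output is a minimizer of $\|w-v\|_H$ over vectors supported on $S$.

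### 3.1 Sparsity alone

**Theorem 3.3 (Spectral law).** *There is a universal constant $C_0$ such that, for every $H$ and $k$, a polynomial-time schedule returns a $k$-sparse $v$ with*
$$\mathbb E\|w-v\|_H^2\le C_0\,M_k(H).$$
*Consequently, for every spectrum $\lambda$,*
$$M_k\ \le\ \sup_{U\text{ orthogonal}}\mathrm{Err}_k\big(U\operatorname{diag}(\lambda)U^\top\big)\ \le\ C_0\,M_k .$$
*If $\lambda_{k+1}>0$, this worst-case error is within universal constant factors of*
$$\Psi_k=\sum_{i>k}\min(\lambda_i,\theta_*),\qquad\text{where }\theta_*>0\text{ solves }\ \sum_{i=1}^n\min\Big(1,\sqrt{\theta_*/\lambda_i}\Big)=n-k. \tag{1}$$

For example, if $H$ is any projector of rank $k+1$, the error is $O(k^{-2})$. Every mask chosen without seeing $w$ has error at least $T_k=1$. For diagonal $H$, an estimate equivalent to (1) is Theorem 5.1 of Litvak & Tikhomirov (2018).

The proof is in Appendix A.3 and rests on a competition between two rates. When $\dim F=t$, a keep can multiply the expected cost of later compensation by $1+1/t$. The product of these factors is the classical $k+1$. However, an index drawn according to the squared residual removes about three times its share of that residual. The residual variance per direction therefore decays like $t^2$, so the late, expensive indices carry very small coefficients.

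This argument gives the bound $4T_k$. To reach $M_k$, the schedule postpones each drop until it is cheap, and a spectral potential shows that enough cheap directions appear.

### 3.2 Tensor-level analysis

Quantization error depends on the size of the compensated weights. The next theorem replaces the fact that magnitude pruning preserves the scale of a block.

**Theorem 3.4 (Bounded growth).** *Let $\Pi$ be any orthogonal projector of rank $k$. Given an orthonormal basis of its range, a randomized algorithm computes in time $O(nk^2)$ a $k$-sparse $v$ with*
$$\Pi v=\Pi w,\qquad \mathbb E\,(w-v)(w-v)^\top\preceq4(I-\Pi),\qquad \mathbb E\,vv^\top\preceq4I .$$
*If $\Pi$ projects onto $k$ leading eigenvectors of $H$, then $\mathbb E\|w-v\|_H^2\le4T_k(H)$. Neither this factor 4 nor $C_0$ can be replaced by a number below 2.*

The proof is in Appendix A.2.

### 3.3 Dot-product-level analysis

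We now quantize both operands of the dot product.

**Definition 3.5 (Noise profile).** A quantizer has noise profile $D\succeq0$ if it preserves zero weights and satisfies two conditions for every fixed $v$:

- $\langle\hat v,\hat x\rangle$ is an unbiased estimate of $\langle v,x\rangle$ given $x$;
- $\mathbb E(\langle\hat v,\hat x\rangle-\langle v,x\rangle)^2\le v^\top Dv$.

The resulting guarantee for dense weights is $\operatorname{tr}D$.

Max-scaled INT$b$ with independent stochastic rounding is an example. Let $N=\mathbb E(\hat x-x)(\hat x-x)^\top$. The error equals $v^\top Nv+\sum_j(H+N)_{jj}\operatorname{Var}\hat v_j$, and each variance is at most a quarter of the squared step. Bounding the largest entry of a block by the block's Euclidean norm gives the profile
$$D=N+\frac1{4(2^{b-1}-1)^2}\operatorname{diag}\Big(\sum_{j\in\text{block of }i}(H+N)_{jj}\Big)_{i\le n}.$$

**Theorem 3.6 (The errors add).** *For every $H$, $k$ and noise profile $D$, a polynomial-time S→Q scheme returns a $k$-sparse quantized $\hat v$ with*
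$$\mathbb E\big(\langle w,x\rangle-\langle\hat v,\hat x\rangle\big)^2\le\min\big\{4\,(T_k+\operatorname{tr}D),\ \ (2C_0+2)(M_k+\operatorname{tr}D)\big\}.$$

For second-order quantization, the natural benchmark is Shannon's curve. For $\tau>0$, put
$$\mathrm{Dist}(\tau)=\sum_i\min(\lambda_i,\tau),\qquad \mathrm{Rate}(\tau)=\tfrac12\sum_i\log_2\max(1,\lambda_i/\tau).$$
Every reconstruction with entropy at most $\mathrm{Rate}(\tau)$ has error at least $\mathrm{Dist}(\tau)$ (Cover & Thomas, 2006, Theorem 10.3.3).

**Theorem 3.7 (Joint law).** *For every $H$, $k$ and $\tau$, a polynomial-time S→Q scheme returns a support $S$ of size $k$ and integers $(z_j)_{j\in S}$. They define weights $\hat w_j=\Delta_jz_j$, with steps $\Delta_j$ determined by $H,\tau,S$, such that*
$$\mathbb E\|w-\hat w\|_H^2\le2C_0M_k+\mathrm{Dist}(\tau),$$
$$\mathrm{Ent}(S)+\sum_j\mathrm{Ent}(z_j\mid S)\le\mathrm{Rate}(\tau)+O\big(k\log(2n/k)\big),$$
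*where $\mathrm{Ent}$ denotes entropy in bits. The term $2C_0M_k$ may be replaced by $4T_k$. Conversely, for diagonal $H$, every $k$-sparse $\hat w$ with entropy at most $\mathrm{Rate}(\tau)$ has error at least $\frac12(M_k+\mathrm{Dist}(\tau))$.*

Thus, in the worst case over eigenbases, a joint design can improve on S→Q only by a constant factor in error and by a number of bits comparable to the cost of storing a mask. Both theorems are proved in Appendix A.4.

## 4 Order and structure of the compression

The proofs for this section are in Appendix A.5.

### 4.1 Order of sparsity and quantization

As in Harma et al. (2025), Q→S means quantizing and then setting entries to zero. Compensating after quantization would move the weights off the grid and require quantizing again.

**Theorem 4.1.** *Let $4\mid n$ and $k=n/2$. There is a Hessian with unit diagonal and $T_k=0$ on which Q→S has error at least $n/1000$, for every masking rule and every quantizer with $\mathbb E\|\hat w-w\|^2\le n/2500$.*

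On this Hessian, the S→Q error of Theorem 3.6 tends to zero as the precision grows.

### 4.2 N:M sparsity

If $H$ has rank at most $k$, Theorem 3.6 bounds the combined error by $4\operatorname{tr}D$. Lossless 2:4 pruning has no such consequence.

**Theorem 4.2.** *For every $\delta\in(0,1)$ there is an $8\times8$ Hessian with unit diagonal on which 2:4 pruning is lossless for every $w$. If the activations receive independent centered noise of covariance $\delta^2I$, the dense weights have error $8\delta^2$, but every 2:4 scheme has error at least $1/40$.*

### 4.3 Masks shared among rows

Suppose $d$ independent Gaussian rows must use one support of size $k$. Let $K_d(k)$ be the supremum, over all $n$ and all $H$ with $T_k(H)>0$, of the optimal expected error per row divided by $T_k(H)$.

**Theorem 4.3.** *We have $K_1(k)\le4$ and $K_2(k)\le1+2\ln(k+1)$. For $d\ge3$,*
$$e^{-1}(k+1)^{1-2/d}\le K_d(k)\le7\,(k+1)^{1-2/d}.$$

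Letting $d\to\infty$ recovers the linear factor of column subset selection.

## 5 Discussion

Our results suggest two design rules. Masks should depend on the weights of each row, and pruning should use the Hessian $H+D$, so that it accounts for the quantization that follows.

The error bounds $C_0M_k$ and $4T_k$ extend to Gaussian scale mixtures $w=\Gamma^{1/2}w_0$. Here $w_0$ is standard Gaussian, and $\Gamma$ is an independent nonnegative diagonal matrix with mean $I$, known to the algorithm (Appendix A.4). This class includes unit-variance Laplace and Student weights. Some distributional assumption is necessary, since random signs can lose a factor $k+1$ against $T_k$ (Appendix A.5).

The analysis has the following limits.

- It concerns a single layer, and we report no experiments.
- The proof gives $C_0=2\cdot10^6$, which we have not optimized.
- The law is tight over eigenbases, but a particular Hessian may be much easier.
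- For slowly varying spectra at moderate sparsity, oversampled column selection already gives the right order. Theorem 3.3 covers all spectra and all $k$.

The best constants and the order of $K_2(k)$ remain open.

## 6 Conclusion

For Gaussian weights, the worst-case error of second-order pruning is determined, up to a universal constant, by the case of uncorrelated inputs. It can be attained in polynomial time with bounded growth of the weights. Unstructured sparsity followed by quantization is therefore orthogonal up to a constant, in the sense of Theorems 3.6 and 3.7.

## Appendix A: Proofs for the mathematical analysis

### A.1 The cost of a move

We identify a symmetric matrix with its quadratic form. Primes denote values after a step. The *history* is the sequence of indices drawn so far. Put
$$t=\dim F,\qquad R(y)=\min_{\operatorname{supp}a\subseteq S}\|y-a\|_H^2,\qquad u=\operatorname{tr}R(I-P).$$
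The form $R$ is positive semidefinite and decreases as $S$ grows. For a keep with index $i$, put
$$q=\frac{Pe_i}{\|Pe_i\|},\qquad g=-\frac{(I-P)e_i}{\|Pe_i\|},\qquad\rho=R(g).$$
Then $F'=F\cap q^\perp$, and $q-g$ is a nonzero multiple of $e_i$. Hence
$$R'(y)=\min_\beta R\big(y+\beta(q-g)\big),\qquad R'(q)\le\rho,\qquad u'\le u+\rho. \tag{2}$$
For a drop, $R'=R$ and $u'=u+R(q)$.

We treat $d$ weight vectors at once, arranged as the columns of $W\in\mathbb R^{n\times d}$. A keep then draws $i$ with probability $\|e_i^\top PW\|^2/\|PW\|_F^2$. Let $\alpha=2/d$. Define $\gamma=1$ initially, $\gamma'=\gamma$ at a drop, and $\gamma'=\gamma t/(t+\alpha)$ at a keep. Except in Theorem 4.3, we use $d=1$ and $\alpha=2$.

**Lemma A.1.** *Given the history before a keep,*
$$\mathbb E\,qq^\top=P/t,\qquad\mathbb E\rho\le u/t. \tag{3}$$
*Charge $\gamma R(q)$ for a drop and $(1+\alpha)\gamma'\rho$ for a keep. Then the expected final error per weight vector is at most the expected total charge.*

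*Proof.* We show by induction that, given the history, $PW$ is spherically symmetric in the $td$-dimensional space $F^d$, with mean squared norm $td\gamma$. Write $c=q^\top W$. A drop preserves this property and has $\mathbb E\|c\|^2=d\gamma$.

For a keep, fix $i$ with $P_{ii}>0$ and let $\omega=\|c\|^2/\|PW\|_F^2$. Before the draw, $\omega$, the norm $\|PW\|_F$ and the uniform direction of $P'W$ are independent. Moreover $\omega\sim\mathrm{Beta}(d/2,(t-1)d/2)$, with $\omega=1$ if $t=1$.

Given $W$, the index $i$ is drawn with probability $P_{ii}\omega$. Given only the history, it therefore has probability $P_{ii}/t$. Conditioning on $i$ changes only the law of $\omega$, whose mean becomes
$$\mathbb E\omega^2/\mathbb E\omega=(1+\alpha)/(t+\alpha).$$
Thus, given $i$, we have $\mathbb E\|c\|^2=d(1+\alpha)\gamma'$, and $P'W$ is spherically symmetric with mean squared norm $(t-1)d\gamma'$. This completes the induction. Averaging with the probabilities $P_{ii}/t$ gives $\mathbb E\,qq^\top=P/t$ and
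$$\mathbb E\rho\le\frac1t\sum_iR\big((I-P)e_i\big)=\frac ut .$$

A complete history determines the orthonormal basis $q_1,\dots,q_n$ of removed directions, and $W=\sum_jq_jc_j$. The probability of that history given $W$ depends only on the norms $\|c_j\|$. So, given the history, the law of $(c_j)$ is invariant under separate sign changes, and cross terms have mean zero. The expected total error is therefore $\sum_j\mathbb E\big[\|c_j\|^2R_{\rm final}(q_j)\big]$.

Finally, $R_{\rm final}(q_j)$ is at most $R(q_j)$ for a drop and at most $\rho$ for a keep. These bounds are determined by the history through move $j$. Inserting the conditional means of $\|c_j\|^2$ gives the charges. ∎

For $d=1$, (2) and (3) give the key inequality for a keep:
$$\mathbb E[\gamma'\rho+\gamma'u']\le\gamma'u\,(1+2/t)=\gamma u. \tag{4}$$

### A.2 Proof of Theorem 3.4

Drop an orthonormal basis of $\ker\Pi$, and then make $k$ keeps. This choice of $S$ does not involve the Hessian. At the end, no nonzero vector in the range of $\Pi$ vanishes on $S$. Hence the vectors $\Pi e_i$, $i\in S$, form a basis of that range. Let $v$ be the unique vector supported on $S$ with $\Pi v=\Pi w$. Each keep takes time $O(nk)$, and solving for $v$ takes time $O(k^3)$.

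Apply Lemma A.1 with an arbitrary Hessian $K\succeq0$. The drops are charged $\operatorname{tr}K(I-\Pi)$ in total, and this is also the value of $u$ after them. By (4), the expected charge of the keeps is at most three times as much. So the expected least-squares error on $S$ is at most $4\operatorname{tr}K(I-\Pi)$.

Replacing $K$ by $K+L\Pi$ leaves this bound unchanged. The least-squares solution $v_L$ satisfies $L\|\Pi(w-v_L)\|^2\le\|w-v\|_K^2$, so $v_L\to v$ as $L\to\infty$. Fatou's lemma gives $\mathbb E\|w-v\|_K^2\le4\operatorname{tr}K(I-\Pi)$ for all $K\succeq0$. This is the first matrix inequality, and $K=H$ gives the bound $4T_k$.

Let $r=(I-\Pi)v$, so that $w-v=(I-\Pi)w-r$. The vector $v$ depends on $w$ only through $\Pi w$, so $r$ is independent of $(I-\Pi)w$. Therefore $\mathbb E\,rr^\top\preceq3(I-\Pi)$. Since $v=\Pi w+r$,
$$\mathbb E\,vv^\top\preceq4\,\mathbb E(\Pi w)(\Pi w)^\top+\tfrac43\,\mathbb E\,rr^\top\preceq4I .$$

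For the lower bound, take $k=1$ and $H=I+L\mathbf 1\mathbf 1^\top$, so that $M_1\le T_1=n-1$. Let $\sigma=\sum_iw_i$. As $L\to\infty$, $\mathrm{Err}_1(H)$ increases to
$$\mathbb E\min_i\|w-\sigma e_i\|^2\ \ge\ 2n-2\,\mathbb E\big[|\sigma|\max_i|w_i|\big]\ =\ 2n-O\big(\sqrt{n\log n}\big).\qquad∎$$

### A.3 Proof of Theorem 3.3

Let $A$ be the restriction of the form $R$ to $F$, and let $\mu$ be its smallest eigenvalue. The next lemma controls how a keep changes the spectrum of $A$.

**Lemma A.2.** *Let $\varphi(y)=\int(y+s)^{-1}d\nu(s)$, where $\nu$ is a positive measure on $(0,\infty)$ and $\varphi(0)<\infty$. If $\mu>0$, every keep satisfies*
$$\operatorname{tr}\varphi(A')\ge\operatorname{tr}\varphi(A)-\varphi(\mu), \tag{5}$$
$$\operatorname{tr}\varphi(A')\ge\operatorname{tr}\varphi(A)-q^\top\varphi(A)q-\varphi(0)\rho/\mu. \tag{6}$$

*Proof.* Since $\varphi$ is decreasing, (5) follows from $R'\preceq R$ and Cauchy interlacing. By linearity it suffices to prove (6) for $\varphi(y)=1/(y+s)$. If $\rho\ge s$, then (6) follows from (5). So assume $\rho<s$.

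For $z\in F'$, define
$$B(z)=\min_\beta\big[R(z+\beta q)+s\|z\|^2+s\beta^2\big].$$
This is a Schur complement of $A+sI$. Hence $B\succeq\mu I$, and $B^{-1}$ is the compression of $(A+sI)^{-1}$ to $F'$. In particular,
$$\operatorname{tr}B^{-1}=\operatorname{tr}\varphi(A)-q^\top\varphi(A)q .$$

The minimizer $\beta=\beta(z)$ is linear in $z$. Define $h\in F'$ by $h^\top z=g^\top R\,(z+\beta(z)q)$. Cauchy–Schwarz gives $(h^\top z)^2\le\rho B(z)$, so $\chi:=h^\top B^{-1}h\le\rho$. Using this $\beta$ in (2),
$$R'(z)+s\|z\|^2\le B(z)-(s-\rho)\beta^2-2\beta\,h^\top z\le B(z)+\frac{(h^\top z)^2}{s-\rho}.$$
The Sherman–Morrison formula now gives
$$\operatorname{tr}(A'+sI)^{-1}\ge\operatorname{tr}B^{-1}-\frac{h^\top B^{-2}h}{s-\rho+\chi}\ge\operatorname{tr}B^{-1}-\frac{\chi}{\mu(s-\rho+\chi)}\ge\operatorname{tr}B^{-1}-\frac{\rho}{s\mu}.\qquad∎$$

If $\lambda_{k+1}=0$, Theorem 3.4 gives error zero. So assume $\lambda_{k+1}>0$. The sum defining $\theta_*$ in (1), with zero eigenvalues contributing 1, increases continuously from below $n-k$ to $n$. Hence $\theta_*$ exists.

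**The schedule.** Let $m$ be the number of drops still to be made. Maintain a threshold $\theta$, initially $\theta_0=2000\,\theta_*$, and put
$$f(y)=(1+y)^{-1/2}+(1+y)^{-1},\qquad\Phi=\operatorname{tr}f(\gamma A/\theta).$$
While $m\ge1$, apply the first applicable rule:

1. If $\gamma\mu\le16\theta$, drop an eigenvector of $A$ with eigenvalue $\mu$.
2. If $\Phi<43m$, double $\theta$.
3. Otherwise, keep.

Once $m=0$, make the remaining keeps.

Since $(1+y)^{-1/2}=\frac1\pi\int_1^\infty(y+s)^{-1}(s-1)^{-1/2}ds$, Lemma A.2 applies to $\varphi(y)=f(cy)$ for every $c>0$, with $\varphi(0)=2$.

**The potential.** For $m\ge1$, let $G(z)=m\exp\big((43-z/m)/10\big)$. For $m=0$, let $G=0$. Define
$$V=7\gamma u+128\,\theta m+256\,\theta\,G(\Phi).$$
We prove two claims about every step after the initial run of rule 1. The invariant $\Phi\ge42m$ is preserved, and, given the history,
$$\mathbb E[\text{charge}+V']\le V. \tag{7}$$

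**The initial run.** It drops the eigenvectors of $H$ with $i>k$ and $\lambda_i\le16\theta_0$. Suppose $m\ge1$ afterwards. Then $\lambda_i>16\theta_0$ for all $i\le k+m$. The other $n-k-m$ terms of the sum in (1) are each at most 1, so $\sum_{i\le k+m}\sqrt{\theta_*/\lambda_i}\ge m$. Hence
$$\Phi\ge\sqrt{16/17}\sum_{i\le k+m}\sqrt{\theta_0/\lambda_i}\ge43m,$$
and $G(\Phi)\le m$. Whether or not $m\ge1$, the charge so far plus $V$ is at most
$$8\sum_{i>k+m}\lambda_i+384\,\theta_0m\ \le\ 24\sum_{i>k}\min(\lambda_i,16\theta_0)\ \le\ 768000\,\Psi_k. \tag{8}$$

**Rule 1.** The charge plus the increase of $7\gamma u$ is $8\gamma\mu\le128\theta$. The decrease of $128\theta m$ pays for this. The value $\Phi$ falls by at most 2, so $\Phi/m$ does not decrease as long as $m$ stays positive. Thus the invariant is preserved and the last term of $V$ does not increase.

**Rule 2.** Here $G(\Phi)>m$. Every eigenvalue $y$ of $\gamma A/\theta$ exceeds 16, so $(1+y)/(1+y/2)>16/9$ and $\Phi'\ge\frac43\Phi$. Therefore $\Phi/m$ grows by at least 14, and $G(\Phi')\le e^{-1.4}G(\Phi)\le G(\Phi)/4$. The last two terms of $V'$ sum to at most
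$$256\,\theta m+128\,\theta G(\Phi)\le128\,\theta m+256\,\theta G(\Phi).$$

**Rule 3.** Here $\Phi\ge43m$, and each eigenvalue contributes less than $f(16)<1/3$. So $t>129m$. In particular, the number $t-m$ of remaining keeps is positive.

Let $y_j$ be the eigenvalues of $\gamma A/\theta$. Those of $\gamma'A/\theta$ are $\tilde y_j=y_jt/(t+2)>15$. Put
$$x_j=(1+\tilde y_j)^{-1/2}\le\tfrac14,\qquad\tilde\Phi=\sum_jf(\tilde y_j)\ge\Phi,\qquad Z=\frac1t\sum_jx_j^2 .$$

*Drift.* We have $1+y_j=(1+\tilde y_j)(1+\delta_j)$, where $\delta_j=2(1-x_j^2)/t$. The inequalities $(1+\delta)^{-1/2}\le1-\delta/2+3\delta^2/8$ and $(1+\delta)^{-1}\le1-\delta+\delta^2$ give
$$\Big(1-\frac1t\Big)f(\tilde y_j)-f(y_j)\ \ge\ \frac{x_j^2}t\Big(1-x_j-2x_j^2-\frac4t\Big)-\frac{3x_j}{2t^2}\ \ge\ 0.59\,\frac{x_j^2}t-\frac{3x_j}{2t^2}.$$
Since $f(\tilde y_j)\le\frac54x_j$, we have $\sum_jx_j\ge\frac45\tilde\Phi\ge34$. Cauchy–Schwarz gives $(\sum_jx_j)^2\le t^2Z$, so $t^{-2}\sum_jx_j\le Z/34$. Summing over $j$ yields
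$$(1-1/t)\,\tilde\Phi\ge\Phi+Z/2. \tag{9}$$

*Fluctuation.* Let $\xi=q^\top f(\gamma'A/\theta)\,q\in[0,5/16]$. By (3), $\mathbb E\xi=\tilde\Phi/t$ and $\mathbb E\xi^2\le\frac1t\sum_jf(\tilde y_j)^2\le2Z$. Put $\kappa=1/(10m)$. Using $e^z\le1+z+z^2$ on $[0,1]$, and then (9),
$$\mathbb E\,e^{-\kappa(\tilde\Phi-\xi)}\le\exp\big(-\kappa(1-1/t)\tilde\Phi+2\kappa^2Z\big)\le e^{-\kappa\Phi}.$$
Equivalently, $\mathbb E\,G(\tilde\Phi-\xi)\le G(\Phi)$.

*Compensation.* Apply Lemma A.2 with $\varphi(y)=f(\gamma'y/\theta)$. By (5), $\Phi'\ge\tilde\Phi-5/16\ge42m$, so the invariant is preserved. Also $\tilde\Phi-\xi\ge42m$. By (6) and $\gamma'\mu>15\theta$,
$$\Phi'\ge\tilde\Phi-\xi-\frac{2\gamma'\rho}{15\theta}.$$
On $[42m,\infty)$, the function $G$ is decreasing and has Lipschitz constant $e^{0.1}/10<1/9$. Therefore
$$256\,\theta\,G(\Phi')\le256\,\theta\,G(\tilde\Phi-\xi)+4\gamma'\rho .$$
Adding the charge $3\gamma'\rho$ and using (4), we obtain
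$$\mathbb E[\text{charge}+V']\le7\,\mathbb E[\gamma'\rho+\gamma'u']+128\,\theta m+256\,\theta G(\Phi)\le V .$$

**Total cost.** When $m=0$, (7) follows directly from (4). After a doubling we have $\Phi\ge56m$, and drops do not lower $\Phi/m$. So a keep occurs between any two doublings, and the schedule has $O(n)$ steps, each of polynomial cost. Since $V\ge0$, Lemma A.1, (7) and (8) give
$$\mathbb E\|w-v\|_H^2\le768000\,\Psi_k. \tag{10}$$

**Comparison with $M_k$.** Let $p_i=\min(1,\sqrt{\theta_*/\lambda_i})$. The sum of any $n-k$ of the numbers $a_1,\dots,a_n$ is at least $(n-k)\theta_*-\sum_i(\theta_*-a_i)_+$. Since $\sum_ip_i=n-k$,
$$M_k\ge\sum_i\big[\theta_*p_i-\mathbb E(\theta_*-\lambda_iw_i^2)_+\big].$$
The Gaussian density is at most $(2\pi)^{-1/2}$, so $\mathbb E(\theta-\lambda w_i^2)_+\le0.54\,\theta\sqrt{\theta/\lambda}$ for all $\theta,\lambda>0$. There are two cases.

- If $\lambda_i\ge\theta_*$, the bracket is at least $0.46\,\theta_*p_i$.
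- If $\lambda_i<\theta_*$, it equals $\mathbb E\min(\theta_*,\lambda_iw_i^2)\ge\lambda_i\,\mathbb E\min(1,w_i^2)\ge0.46\,\lambda_i$.

By (1), $\sum_{\lambda_i\ge\theta_*}p_i=n-k-\#\{i:\lambda_i<\theta_*\}$. Hence $M_k\ge0.46\,\Psi_k$. Together with (10), this proves the upper bound with $C_0=2\cdot10^6$. The diagonal Hessian gives the lower bound on the supremum. ∎

### A.4 Proofs of Theorems 3.6 and 3.7

**Lemma A.3.** *The function $M_k$ is concave on positive semidefinite matrices, and $M_k(H+D)\le M_k(H)+\operatorname{tr}D$ for $D\succeq0$.*

*Proof.* The function $\psi(a)=\mathbb E\min_{|J|=n-k}\sum_{i\in J}a_iw_i^2$ is concave and symmetric. The diagonal of a symmetric matrix is a convex combination of permutations of its spectrum. So $M_k(H)=\min_U\psi(\operatorname{diag}U^\top HU)$ over orthogonal $U$, which is a minimum of concave functions. For the inequality, choose $U$ to diagonalize $H$, and use $\psi(a+b)\le\psi(a)+\sum_ib_i$ for $b\ge0$. ∎

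This also proves the extension to scale mixtures. Given $\Gamma$, the problem is the Gaussian one for $\Gamma^{1/2}H\Gamma^{1/2}$, which has the spectrum of $H^{1/2}\Gamma H^{1/2}$. Jensen's inequality applies to $M_k$ by the lemma, and to $T_k$ because it is a minimum of linear functions.

*Proof of Theorem 3.6.* By unbiasedness, the error is at most $\mathbb E\|w-v\|_H^2+\mathbb E\|v\|_D^2$. Theorem 3.4 bounds this by $4T_k+4\operatorname{tr}D$.

Alternatively, apply Theorem 3.3 to $H+D$. Since $\|v\|_D^2\le2\|w-v\|_D^2+2\|w\|_D^2$, the error is at most $2C_0M_k(H+D)+2\operatorname{tr}D$. Lemma A.3 finishes the proof. ∎

*Proof of Theorem 3.7.* If $M_k>0$, apply Theorem 3.3 to $H+(M_k/n)I$. By Lemma A.3,
$$\mathbb E\|w-v\|_H^2\le2C_0M_k,\qquad\mathbb E\|w-v\|^2\le2C_0n .$$
If $M_k=0$, or to obtain the term $4T_k$, use Theorem 3.4 instead. In all cases $\mathbb E\|v\|^2=O(n)$.

*Rounding.* Index $S$ by $1,\dots,k$. Write $H_{SS}+\tau I=U^\top U$ with $U$ upper triangular and $U_{jj}\ge\sqrt\tau$. Set $\Delta_j=2\sqrt\tau/U_{jj}$. For $j=k,\dots,1$, obtain $\hat w_j$ by unbiased stochastic rounding of
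$$v_j-U_{jj}^{-1}\sum_{l>j}U_{jl}(\hat w_l-v_l)$$
to the grid $\Delta_j\mathbb Z$.

*Error.* Given $(w,S,v)$, the coordinates of $U(\hat w-v)$ are martingale differences with variance at most $\tau$. So $\hat w-v$ has mean zero and covariance at most $\tau(H_{SS}+\tau I)^{-1}\preceq I$. By interlacing, rounding adds at most
$$\sum_{i\le k}\frac{\tau\lambda_i}{\lambda_i+\tau}\le\mathrm{Dist}(\tau)$$
to the error. Also $\mathbb E\|\hat w\|^2=O(n)$.

*Entropy.* An integer random variable $z$ has entropy at most $\frac12\log_2\big(2\pi e(\mathbb Ez^2+\frac1{12})\big)$. This follows by adding independent uniform noise and comparing with a Gaussian. Since $z_j=U_{jj}\hat w_j/(2\sqrt\tau)$ and $U_{jj}^2\ge\tau$, Jensen's inequality gives
$$\sum_j\mathrm{Ent}(z_j\mid S)\le\tfrac12\,\mathbb E\log_2\det\Big(I+\frac{H_{SS}}\tau\Big)+\frac k2\log_2\Big(2\pi e\Big(\frac{\mathbb E\|\hat w\|^2}{4k}+\frac1{12}\Big)\Big).$$
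By interlacing, the first term is at most $\mathrm{Rate}(\tau)+k/2$. The second term and $\mathrm{Ent}(S)\le\log_2\binom nk$ are both $O(k\log(2n/k))$.

*Converse.* For diagonal $H$, sparsity forces error at least $M_k$, and the entropy constraint forces error at least $\mathrm{Dist}(\tau)$. Averaging the two bounds gives the claim. ∎

### A.5 Proofs for Section 4

We use the following union bound. If $Y$ is the smallest of the squares of three centered Gaussians, each with variance at least 1, then $\Pr(Y\le s)\le2.4\sqrt s$. Integration gives
$$\mathbb E(s-Y)_+\le1.6\,s^{3/2},\qquad\mathbb EY\ge1/20. \tag{11}$$

*Proof of Theorem 4.1.* Let $H$ consist of $n/2$ diagonal blocks, each the $2\times2$ all-ones matrix. It has rank $k$ and operator norm 2.

First apply the mask to $w$ itself. At least $n/4$ pairs lose an entry, and such a pair $(a,b)$ contributes at least $\min(a^2,b^2,(a+b)^2)$ to the error. By (11) with $s=0.04$, the expected error is at least
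$$\frac n4\,s-\frac n2\cdot1.6\,s^{3/2}=0.0036\,n .$$
Masking $\hat w$ instead changes the root mean squared error by at most $\sqrt{2n/2500}$. The claim follows from $(0.06-0.02\sqrt2)^2>0.001$. ∎

*Proof of Theorem 4.2.* Let $H=X^\top X$, where the two groups of columns of $X\in\mathbb R^{4\times8}$ are
$$(e_1,e_2,e_3,e_3)\qquad\text{and}\qquad\big(e_4,\ e_4,\ e_4,\ \sqrt{1-\delta^2}\,e_4+\delta e_3\big).$$
Columns 1, 2, 7 and 8 span $\mathbb R^4$, so 2:4 pruning is lossless.

With noise, the error of $v$ is $\|y-Xv\|^2+\delta^2\|v\|^2$, where $y=Xw$. Every 2:4 mask omits all copies of one of $e_1,e_2,e_3$ from the first group. The error is then at least $y_1^2$, or $y_2^2$, or
$$(y_3-\delta v_8)^2+\delta^2v_8^2\ge y_3^2/2,$$
respectively. By (11), its expectation is at least $1/40$. ∎

*Proof of Theorem 4.3.* The case $d=1$ is Theorem 3.4. Let $d\ge2$, so that $\alpha\le1$.

*Upper bounds.* Drop the last $n-k$ eigenvectors of $H$, and then make $k$ keeps. By (2) and (3), at dimension $t$ we have $\mathbb Eu\le T_k(k+1)/(t+1)$. Bernoulli's inequality gives
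$$\gamma'=\prod_{s=t}^k\frac s{s+\alpha}\le\Big(\frac t{k+1}\Big)^\alpha .$$
Lemma A.1 therefore yields
$$K_d(k)\le1+(1+\alpha)(k+1)^{1-\alpha}\sum_{t=1}^k\frac{t^{\alpha-1}}{t+1}.$$
For $\alpha=1$, the sum is at most $\ln(k+1)$. For $\alpha\le2/3$, it is at most $\frac12+\int_1^\infty t^{-4/3}dt=\frac72$. Both upper bounds follow.

*Lower bound.* Take $n=k+1$, $a=\mathbf 1/\sqrt n$ and $H=aa^\top+L(I-aa^\top)$ with $L\ge1$. Then $T_k=1$. Omitting coordinate $j$ costs $\|e_j^\top W\|^2/(H^{-1})_{jj}$, and $(H^{-1})_{jj}\to1/n$ as $L\to\infty$. For a single sign vector this cost tends to $k+1$, as claimed in Section 5.

For Gaussian weights we obtain $K_d(k)\ge\frac nd\,\mathbb E\min_{j\le n}Y_j$, where $Y_j\sim\chi^2_d$. For $s>0$, Jensen's inequality gives
$$\mathbb E\min_jY_j\ge-\frac2s\ln\sum_j\mathbb E\,e^{-sY_j/2}=\frac{d\ln(1+s)-2\ln n}{s}.$$
Choosing $1+s=e\,n^{2/d}$ yields $K_d(k)\ge e^{-1}n^{1-2/d}$. ∎
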